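\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Meth}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\fstar}{f^*}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ftil}{\widetilde{f}}
\newcommand{\what}{\widehat{w}}
\newcommand{\wtil}{\widetilde{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Sharp limits of refitting for black box prediction}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wild refitting bounds the excess risk of a black box least-squares method
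from one dataset and a few refits, assuming only that the noise variables
are independent and symmetric. Its guarantee contains terms that cannot be
computed from the data, and we determine the cost of removing them. For
convex models of effective dimension $k$, the wild optimism has order
$k/n$. We show that the best computable bound that holds with probability
$1-\delta$ and makes $q$ calls to the method has order
\[
\frac{k}{n}+\frac{k^2\log(1/\delta)}{nq},
\]
up to universal constants and over an explicit range of parameters. Thus
the wild rate requires of the order of $k\log(1/\delta)$ refits. The lower
bound holds instance by instance and for every $q$, and it covers adaptive
refitting, cross-validation and the bootstrap. For a black box that runs the
Lasso with an orthogonal design, it shows that no bounded number of refits
can certify consistency. The matching upper bound uses wild refits on
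randomly hashed blocks of observations, and is valid for any well-specified,
firmly non-expansive method.
\end{abstract}

\section{Introduction}

Suppose that a prediction method $\Meth$ is trained on responses
$y_i=\fstar(x_i)+w_i$ at fixed covariates $x_1,\dots,x_n$, and returns a
predictor $\fhat$. Its instance-wise excess risk is
\begin{equation}\label{eq:risk}
\Ex(\fhat):=\frac1n\sum_{i=1}^n\big(\fhat(x_i)-\fstar(x_i)\big)^2 .
\end{equation}
A user would like to report a number that exceeds $\Ex(\fhat)$ with high
probability. The user does not know the noise distributions, which may
vary with $i$, and can study $\Meth$ only by retraining it. How many times
must it be retrained?

\subsection{Methods and limits for risk estimation}

The classical tools are hold-out, cross-validation and covariance
penalties; see Efron~\cite{Efr04}. Our starting point is the wild refitting
procedure of Wainwright~\cite{Wai25}. It multiplies the residuals of a pilot
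$\ftil$ by random signs, adds a multiple of them to $\fhat$, and refits. The
inner product between the signed residuals and the change in the fit is the
\emph{wild optimism}. For independent symmetric noise, a well-specified
convex model, a radius $r\ge\Ex(\fhat)^{1/2}$ and a suitable noise scale,
Theorem~1 of that paper gives a bound of the form
\begin{equation}\label{eq:wild}
\Ex(\fhat)\;\le\;\text{wild optimism}\;+\;A_n(\ftil)\;+\;
\frac{6\,r\,t\,\|w\|_\infty}{\sqrt n}
\qquad\text{with probability }1-4e^{-t^2}.
\end{equation}
The pilot error $A_n(\ftil)$ depends on $\fstar$, and the last term depends
on the true noise. Neither is observed, and both also enter the bound used
to choose $r$. In typical problems they are small, so one might hope to
replace them by observable quantities at little cost.

Hu and Simchi-Levi have extended wild refitting to Bregman
losses~\cite{HS25a}, to convex losses~\cite{HS25b}, and to refits on
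subsamples~\cite{HS26}. The last two papers also control the pilot error
under further conditions. Their guarantees involve, respectively, a
sub-Gaussian parameter and a bound on the support of the noise, which the
user must supply. We know of no earlier lower bound on the number of refits
needed when such information is absent.

Two lines of negative results are related. The first concerns honest
confidence statements about a mean or a regression
function~\cite{BS56,Li89,Bar04}. There the obstruction is a lack of
information in the data, and no amount of computation removes it. The second
concerns black box tests of the stability or performance of an
algorithm~\cite{KB23,LB24a,LB24b}. Closest to us is the work of Luo and
Barber~\cite{LB24b}, which includes a training budget. Those results
require validity for arbitrary algorithms. Here the black box is known to
be an exact projection onto a convex set that contains the truth.

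\subsection{Contributions}

We call a computable bound \emph{honest} if it holds with probability
$1-\delta$ for every well-specified convex model and all independent
symmetric noise. We prove the following.
\begin{enumerate}
\item[(a)] If the model contains a Euclidean ball of radius $R$ around the
truth, then every honest bound that makes $q$ calls is at least of order
$R^2\log(1/\delta)/q$ on that instance, whatever its noise distribution.
\item[(b)] There is an honest procedure, whose only parameters are $q$ and
$\delta$, that returns a bound of order $k/n+k^2\log(1/\delta)/(nq)$ on models
of effective dimension $k$. This order is optimal over the range of
parameters in Corollary~\ref{cor:rate}.
\item[(c)] If a bound $\|w\|_\infty\le b$ is known, the optimal order becomes
$\{k+\log(1/\delta)\min(b^2,k^2/q)\}/n$. In this sense, $q$ refits are
worth as much as knowing that $\|w\|_\infty\le k/\sqrt q$.
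\end{enumerate}

Wainwright~\cite{Wai25} sets four goals for risk estimation: an explicit
non-asymptotic guarantee, tolerance of heterogeneous noise, black box
access, and few queries. Our results show that the four cannot be met
together, at the rate of the wild optimism, once the guarantee is required
to be computable. They do not contradict inequality~\eqref{eq:wild}. They
show that it has no observable counterpart of the same order.

Several of our tools are borrowed. Hiding two antipodal points behind a ball
is the construction used in oracle lower bounds for the diameter of a convex
body~\cite{LS92,BGK01}, and the use of \v{S}id\'ak's inequality to find points in
an intersection of slabs is familiar from Gluskin~\cite{Glu89}. Our points
must in addition be sparse, so that symmetric noise can conceal them. The
upper bound uses the classical comparison of held-out and training
error~\cite{Efr04}, zero-filling with rescaling as in matrix
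completion~\cite{Cha15}, and signed hashing as in CountSketch~\cite{CCF04}.

\paragraph{Organization:} Section~\ref{sec:setup} defines honest
certificates, describes our procedure, and illustrates the lower bound on
the Lasso. Section~\ref{sec:main} states the main results, and
Section~\ref{sec:proofs} proves them. Section~\ref{sec:discuss} lists the
cases that remain open.

\section{Problem set-up}\label{sec:setup}

\subsection{Constrained least squares with fixed design}

We identify a function with the vector of its values at $x_1,\dots,x_n$. We
write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the unnormalized Euclidean inner
product and norm, and $\|u\|_n:=\|u\|_2/\sqrt n$, so that
$\Ex(\fhat)=\|\fhat-\fstar\|_n^2$. The entrywise product is $u\odot v$, and
$u_S$ is $u$ with the entries outside $S$ set to zero. We also use the norm
$\|u\|_{(s)}:=\max_{|S|\le s}\|u_S\|_2$. The symbol $\eps$ denotes a vector of
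i.i.d.\ Rademacher signs, and $\lesssim$ and $\asymp$ hide universal constants.

An \emph{instance} consists of a compact convex set $\C\subset\real^n$, a point
$\fstar\in\C$, and a noise vector $w$ whose entries are independent and
symmetrically distributed. We observe $y=\fstar+w$. The method is
\[
\Meth(u):=\arg\min_{f\in\C}\|u-f\|_2^2,\qquad\text{and}\qquad\fhat:=\Meth(y).
\]
Recall that a point $g\in\C$ equals $\Meth(u)$ if and only if
$\ip{u-g}{f-g}\le0$ for all $f\in\C$. In particular,
\begin{equation}\label{eq:firm}
\ip{u-\Meth(u)}{\fstar-\Meth(u)}\le0\qquad\text{for all }u\in\real^n .
\end{equation}
This is the condition of firm non-expansiveness around $\fstar$
from~\cite{Wai25}, in the case $\Meth(\fstar)=\fstar$.

\subsection{Honest certificates}

A \emph{$q$-call certificate} receives $y$ and an independent random seed. It
evaluates $\Meth$ at no more than $q$ points, the first of which is $y$, and
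returns a number $U\in[0,\infty]$. Each point may depend measurably on $y$,
the seed and the earlier answers. There is no limit on other computation.
The certificate is \emph{$\delta$-honest} if
\begin{equation}\label{eq:honest}
\Prob\big[\Ex(\fhat)>U\big]\le\delta\qquad\text{on every instance.}
\end{equation}
We also speak of honesty over a smaller family of instances. Honesty forces
$U$ to be large on some instances, for example when $\Meth$ interpolates.
Our question is how small it can be on benign ones.

\subsection{Hashed wild refitting}\label{sec:procedure}

Given $\delta\in(0,1)$, let $s$ be the smallest power of two with
$s\ge2\log_2(8/\delta)$; note that $s\ge8$. Given a budget $q\ge160s^2$, set
\[
\kappa:=\Big\lfloor\frac{q}{10s}\Big\rfloor\ge16s,\qquad
\gamma:=\sqrt{\kappa/8},\qquad
L_h:=\Big\lceil\frac{2s}{h\log_2s}\Big\rceil\quad\text{for }h\in\{1,2,4,\dots,s\}.
\]
A \emph{hash with $Q$ buckets} assigns each index $i$ a uniform bucket and a
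uniform sign $\eps_i$, all independently. Each bucket $I\subset\{1,\dots,n\}$
yields two \emph{probes}, namely $\pm\sqrt Q\,\eps_I$.

\begin{tcolorbox}[colback=gray!15,colframe=gray!50,
title={\textcolor{black}{\bf Hashed Wild Refitting}}]
\textbf{Inputs:} method $\Meth$, responses $y$, level $\delta$, budget $q$.
\begin{enumerate}
\item[(i)] Compute $\fhat=\Meth(y)$. Draw signs $\eps$, and define a pilot by
\[
\ftil_i:=\begin{cases}\Meth(y-\eps\odot y)_i&\text{if }\eps_i=+1,\\
\Meth(y+\eps\odot y)_i&\text{if }\eps_i=-1.\end{cases}
\]
With the residuals $\what:=y-\fhat$ and $\wtil:=y-\ftil$, set
\[
\Gamma:=\big(\|\wtil\|_2^2-\|\what\|_2^2\big)_++2s\|\wtil\|_\infty^2,
\qquad a:=\|\what\|_{(s)} .
\]
\item[(ii)] For each $h\in\{1,2,4,\dots,s\}$, draw $L_h$ fresh hashes with
$\kappa h$ buckets. For each resulting probe $\xi$, compute
$\Delta_\xi:=\Meth(\fhat+\xi)-\fhat$. Set
\[
O:=\max_\xi\ip{\xi}{\Delta_\xi}_+,\qquad D:=\max_\xi\|\Delta_\xi\|_2,\qquad
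D_s:=\max_\xi\|\Delta_\xi\|_{(s)} .
\]
\item[(iii)] Let $\widehat M\in[0,\infty]$ be the supremum of all $M\ge0$ such that
\begin{equation}\label{eq:M}
(\gamma-D_s)\,M\le O+D\sqrt{\Gamma+a^2+2aM}.
\end{equation}
\end{enumerate}
\textbf{Output:} $U:=\{\Gamma+(a+\widehat M)^2\}/n$.
\end{tcolorbox}

The procedure respects its budget. Indeed,
$\sum_hhL_h\le2s(1+\log_2s)/\log_2s+2s\le14s/3$, so it makes at most
$3+28\kappa s/3\le10\kappa s\le q$ calls.

In step (i), the vectors $y\pm\eps\odot y$ vanish on complementary halves of the
sample, so $\ftil_i$ does not depend on $y_i$. This step controls the error
apart from its $s$ largest entries. All the remaining calls are spent on
those $s$ entries. The next example shows why they are expensive.

\subsection{A simple illustration: the Lasso with orthogonal design}
\label{sec:lasso}

Let $X$ be an $n\times n$ Hadamard matrix, and suppose that the black box
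projects onto $\C=\{X\beta:\|\beta\|_1\le1\}$. The dictionary $X$ is internal to
the box. Take $\fstar=0$ and Rademacher noise. For each fixed $z\in\real^n$, the
sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:lassowidth}
\Exs\sup_{g\in\C-\C}\ip{\eps\odot z}{g}
=2\,\Exs\|X^T(\eps\odot z)\|_\infty\le\sqrt{8n\log(2n)}\,\|z\|_n .
\end{equation}
Consequently the excess risk, the wild optimism at any noise scale, and the
pilot error (with pilot $\fhat$) all have expectation
$O(\sqrt{\log n/n})$. Nevertheless, every $\delta$-honest $q$-call certificate
satisfies
\begin{equation}\label{eq:lasso}
\Prob\Big[U\ge\frac1{2q}\Big]\ge1-8\delta
\end{equation}
on this instance. A bounded number of refits therefore cannot certify
consistency, and matching the wild optimism takes at least of the order of
$\sqrt{n/\log n}$ refits.

To see why, consider a run with calls $u_j$ and answers $g_j$. Define its
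\emph{normals} by $\nu_j:=(u_j-g_j)/\|u_j-g_j\|_2$, with $\nu_j:=0$ if $u_j=g_j$
or if the $j$th call is not made.

\begin{lemma}[Hidden points]\label{lem:hide}
Suppose that $\C\supset\{f:\|f-\fstar\|_2\le R\}$, and let
$\C_v:=\operatorname{conv}(\C\cup\{\fstar+v,\fstar-v\})$. Fix $y$ and the seed. If
the normals of the run against $\C$ satisfy $\max_j|\ip{\nu_j}{v}|\le R$, then
the run against $\C_v$ has the same calls, answers and output.
\end{lemma}
\noindent The proof is in Section~\ref{sec:aux1}.

\medskip
In our example $\|\beta\|_1\le\sqrt n\|\beta\|_2=\|X\beta\|_2$, so we may take $R=1$.
Let $v$ have a single non-zero entry $\pm\sqrt{n/(2q)}$, with uniformly random
position and sign. For any run we have $\Exs_v\sum_j\ip{\nu_j}{v}^2\le1/2$, so the
condition of the lemma holds with probability at least $1/2$. It does not
depend on the sign of $v$, and for at least one sign we have
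$\|\fhat-v\|_n^2\ge\|v\|_n^2=1/(2q)$. Now consider the instance with set $\C_v$,
truth $v$ and noise $w+\eps\odot v$. With probability $1/2$ the extra noise cancels
$v$, and the responses are those of the original instance. Averaging
condition~\eqref{eq:honest} over these instances gives
$\delta\ge\frac18\Prob[U<1/(2q)]$, which is the claim~\eqref{eq:lasso}.

The alternatives used here are mild. The set $\C_v$ defines another Lasso,
with one more column, of norm at most $\sqrt n$. The average noise variance is
$1+1/(2q)$.

\section{Analysis and non-asymptotic guarantees}\label{sec:main}

We now state two theorems. Theorem~\ref{thm:lower} is a lower bound for
all honest certificates, with the correct dependence on $\delta$.
Theorem~\ref{thm:upper} shows that hashed wild refitting is honest and bounds
its output.

\subsection{Wild complexity and effective dimension}

We describe benign instances through their wild complexity. Given $k>0$,
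define the seminorm
\[
N(u):=\sup\big\{\ip{u}{g}\;:\;g\in\C-\C,\ \|g\|_2^2\le k\big\}.
\]
We say that $\C$ has \emph{effective dimension at most $k$} if
\begin{equation}\label{eq:dim}
\Exs\,N(\eps\odot z)\le k\,\|z\|_n\qquad\text{for every }z\in\real^n .
\end{equation}
After division by $n$, this says that the expected wild complexity at empirical
radius $r=\sqrt{k/n}$ is at most $r^2$, for every residual vector of unit
empirical norm. Here are three examples.
\begin{itemize}
\item A subset of a linear space whose projection matrix $P$ has
$\max_iP_{ii}\le k/n$ satisfies~\eqref{eq:dim}, because
$N(u)\le\sqrt k\|Pu\|_2$ and $\Exs\|P(\eps\odot z)\|_2^2=\sum_iP_{ii}z_i^2$.
\item A Euclidean ball of radius $k/(2\sqrt n)$ satisfies~\eqref{eq:dim}, by the
Cauchy--Schwarz inequality.
\item The Lasso of Section~\ref{sec:lasso} satisfies~\eqref{eq:dim} with
$k=\sqrt{8n\log(2n)}$, by inequality~\eqref{eq:lassowidth}.
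\end{itemize}
For $B\ge1$, an instance is \emph{$(k,B)$-regular} if $\C$ has effective dimension
at most $k$ and
\[
\|\fstar\|_n\le1,\qquad\max_i\Exs w_i^2\le1,\qquad\Exs\|w\|_\infty^2\le B^2 .
\]
For standard Gaussian noise one can take $B^2\asymp\log n$. The next lemma,
together with Markov's inequality, shows that on such an instance the excess
risk and the wild optimism (with pilot $\fhat$ and a constant noise scale)
are $O(k/n)$ in probability.

\begin{lemma}[From wild complexity to refits]\label{lem:local}
Suppose that $\C$ has effective dimension at most $k$. Then
\begin{equation}\label{eq:sup}
\|g\|_\infty\le\sqrt{k/n}\,\max\{\sqrt k,\|g\|_2\}\qquad\text{for all }g\in\C-\C .
\end{equation}
Moreover, if $f\in\C$ and $N(u)\le Lk$ for some $L\ge1$, then
$\Delta:=\Meth(f+u)-f$ satisfies
\[
\|\Delta\|_2\le L\sqrt k,\qquad\ip{u}{\Delta}\le L^2k,\qquad
\|\Delta\|_\infty\le Lk/\sqrt n .
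\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:aux2}.

\subsection{Bounding all certificates from below}

\begin{theorem}[Instance-wise lower bound]\label{thm:lower}
Consider any instance with $\C\supset\{f:\|f-\fstar\|_2\le R\}$. Let
$m\in\{1,\dots,n\}$, and let $\alpha>0$ satisfy
\begin{equation}\label{eq:alpha}
\alpha^2\le R^2\max\Big\{\frac{n}{2m}\big(e^{2m/q}-1\big),\ \frac1{2\log(4q)}\Big\}.
\end{equation}
On this instance, a $q$-call certificate satisfies
\begin{equation}\label{eq:lower}
\Prob\Big[U<\frac{m\alpha^2}{250\,n}\Big]\le4\,(5/p)^m\,\delta
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The certificate is $\delta$-honest, and $p=1/2$. If $\|w\|_\infty\le b_0$
almost surely, honesty is needed only over instances with noise bounded by
$b_0+\alpha$.
\item[(b)] The noise is i.i.d., the certificate is $\delta$-honest over instances
with i.i.d.\ noise, and $p=1/(2en)$.
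\item[(c)] The noise is standard Gaussian, the certificate is $\delta$-honest over
instances with Gaussian noise of arbitrary variances, and
$p=\{e(1+\alpha^2)\}^{-1/2}$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pflower}.

\medskip
To read the result, suppose that $10^{-n}\le\delta\le1/80$, and take
$m=\lfloor\log_{10}(1/(8\delta))\rfloor\asymp\log(1/\delta)$. In case (a), the right-hand side
of~\eqref{eq:lower} is then at most $1/2$. Since $e^x-1\ge x$, the choice
$\alpha^2=nR^2/q$ is always allowed, and so
\begin{equation}\label{eq:simple}
U\gtrsim\frac{R^2\log(1/\delta)}{q}\qquad\text{with probability at least }1/2 .
\end{equation}
When $\delta\le1/(250n)$ and $\alpha\le n$, cases (b) and (c) give the same conclusion
with the loss of a factor $\log n$. Thus neither identical distributions nor
Gaussianity alone removes the obstruction.

\paragraph{Very few or very many calls:} With a single refit ($q=2$), the first
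term in~\eqref{eq:alpha} gives $U\gtrsim R^2e^{m}$. This grows like a power of
$1/\delta$, whereas the deviation term in~\eqref{eq:wild} grows like
$\sqrt{\log(1/\delta)}$. The second term in~\eqref{eq:alpha} shows that at very high
confidence no polynomial budget suffices. Let $\C$ be the ball of radius
$n^{1/4}$ around $\fstar$, with Rademacher noise, so that the excess risk is
$n^{-1/2}$ and the wild optimism with pilot $\fhat$ is at most $2n^{-1/4}$. Take
$m=\lceil n^{3/4}\rceil$ and $\delta=10^{-m}/8$. Then any honest certificate with
$q\le\frac14\exp(n^{1/4})$ returns $U\ge1/500$ with probability at least $1/2$.

\paragraph{Other forms of refitting:} The theorem remains true if each call may
minimize an arbitrary differentiable convex loss over $\C$, provided that honesty
is required for every rule of breaking ties among minimizers. We prove
Lemma~\ref{lem:hide} in this generality, and the rest of the proof does not
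refer to the form of the calls. Calls may therefore delete or reweight
observations, as in cross-validation, subsampling and the bootstrap.

\paragraph{Every model has a hard neighbor:} Let $\C$ have effective dimension
at most $k\le n$, and let $\C'$ be its Minkowski sum with the Euclidean ball of
radius $k/\sqrt n$. In empirical norm this enlarges $\C$ by only $k/n$. An
element of $\C'-\C'$ of norm at most $3\sqrt k$ is the sum of an element of $\C-\C$
of norm at most $5\sqrt k$ and a vector of norm at most $2k/\sqrt n$. Its inner
product with $u$ is thus at most $5N(u)+2k\|u\|_n$, so $\C'$ has effective
dimension at most $9k$. Yet the bound~\eqref{eq:simple} applies to $\C'$ with
$R^2=k^2/n$, at every $\fstar\in\C$.

\subsection{Bounding the output of hashed wild refitting}

\begin{theorem}[A matching certificate]\label{thm:upper}
Let $U$ be the output of hashed wild refitting.
\begin{enumerate}
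\item[(a)] For any $\fstar\in\real^n$, any independent symmetric noise, and any
measurable map $\Meth$ satisfying condition~\eqref{eq:firm}, we have
$\Prob[\Ex(\fhat)>U]\le\delta$.
\item[(b)] There are universal constants $c_1\ge160$ and $c_2$ such that, if
\begin{equation}\label{eq:range}
k\ge\max\{\log n,\,sB^2\}\qquad\text{and}\qquad
c_1s^2\Big(B^2+\frac{k^2}{n}\Big)\le q\le\frac{n}{\log^2n},
\end{equation}
then on every $(k,B)$-regular instance
\[
U\le c_2\Big\{\frac kn+\frac{k^2s}{nq}\Big\}\qquad\text{with probability at least }0.9 .
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pfupper}.

\medskip
Part (a) requires neither convexity nor moments of the noise. The quantities $k$
and $B$ appear only in part (b), and the procedure does not know them. For the
Lasso of Section~\ref{sec:lasso} and fixed $\delta$, part (b) gives
$U=O(\sqrt{\log n/n}+(\log n)/q)$ in the range~\eqref{eq:range}. So the dependence
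on $q$ in the bound~\eqref{eq:lasso} is sharp up to a logarithm.

\subsection{Putting together the pieces}

We allow for a known noise bound $b\in[2,\infty]$, where $b=\infty$ means that none
is known. Consider the $q$-call certificates that are $\delta$-honest over all
instances with $\|w\|_\infty\le b$. Let $U^*(k,q,\delta,b)$ be the infimum of those
$u$ for which one such certificate has $\Prob[U\le u]\ge0.9$ on every
$(k,1)$-regular instance with $\|w\|_\infty\le1$.

\begin{corollary}[Optimal size of an honest certificate]\label{cor:rate}
Let $\delta\le1/80$, and suppose that condition~\eqref{eq:range} holds with $B=1$. Then
\[
U^*(k,q,\delta,b)\;\asymp\;\frac kn+\frac{\log(1/\delta)}{n}\,
\min\Big\{b^2,\ \frac{k^2}{q}\Big\}.
\]
The lower bound holds for every $q\ge1$, provided that $s\le k\le n$.
\end{corollary}
\noindent The proof is in Section~\ref{sec:pfcor}.

\medskip
Take $b=\infty$, and suppose that $k\ge\max\{\log n,s\}$ and $2c_1ks\le n/\log^2n$.
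Then $q=2c_1ks$ satisfies condition~\eqref{eq:range}. It follows that
\[
q\asymp k\log(1/\delta)\quad\text{calls are necessary and sufficient to certify
the rate }k/n .
\]
For fixed $\delta$, the lower limit on $q$ in~\eqref{eq:range} excludes only bounded
budgets and budgets for which $U^*$ is at least a constant.

This cost comes from black box access, and not from a lack of information in
the data. If the user is \emph{told} that $\C$ has effective dimension at most $k$,
then the three calls of step (i) suffice. More precisely, when $4sk\le n$, the
certificate
\begin{equation}\label{eq:known}
U_0:=\max\{k,\ 2\Gamma+4a^2\}/n
\end{equation}
is $\delta$-honest over all such sets and all independent symmetric noise. Under the
conditions of Theorem~\ref{thm:upper}(b), it satisfies $U_0\lesssim k/n$ with
probability at least $0.9$. We verify both claims in Section~\ref{sec:pfcor}.

\section{Proofs}\label{sec:proofs}

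\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Besides Lemma~\ref{lem:hide}, we use two auxiliary results. The first gives a
sparse vector that escapes all $q$ normals with probability exponentially small
in $m$. Accepting such a small probability is what gains the factor
$\log(1/\delta)$ over the argument of Section~\ref{sec:lasso}.

\begin{lemma}\label{lem:slab}
Under condition~\eqref{eq:alpha}, there is a random vector $v$ with at most $m$
non-zero entries, and with the same law as $-v$, such that for all fixed
$\nu_1,\dots,\nu_q$ of Euclidean norm at most one,
\begin{equation}\label{eq:slab}
\Prob\Big[\max_j|\ip{\nu_j}{v}|\le R,\quad\|v\|_\infty\le\alpha,\quad
\|v\|_2^2\ge\frac{m\alpha^2}{250}\Big]\ge\frac12\,5^{-m}.
\end{equation}
\end{lemma}

The second shows that noise can conceal a sparse shift of the truth.

\begin{lemma}\label{lem:noise}
Let $v$ be fixed, with at most $m$ non-zero entries and $\|v\|_\infty\le\alpha$. In each
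case of Theorem~\ref{thm:lower}, there is a noise vector $w'$, in the family over
which honesty is assumed, such that for all Borel sets $A$,
\[
\Prob[\fstar+v+w'\in A]\ge p^m\,\Prob[\fstar+w\in A].
\]
\end{lemma}

Set $T:=m\alpha^2/(250n)$, and let $U$, $\fhat$ and $\nu_j$ refer to the run against $\C$.
They are functions of $y$ and the seed. For a fixed $v$ with at most $m$ non-zero
entries, let $G_v$ be the set of pairs $(y,\text{seed})$ for which
\[
U<T,\qquad\max_j|\ip{\nu_j}{v}|\le R,\qquad\|\fhat-\fstar-v\|_n^2\ge T,
\]
with the convention that $G_v$ is empty if $\|v\|_\infty>\alpha$.

For $\|v\|_\infty\le\alpha$, consider the instance with set $\C_v$, truth $\fstar+v$ and
noise $w'$. By Lemma~\ref{lem:hide}, on $G_v$ the run against $\C_v$ has the same
$\fhat$ and $U$, so its output is smaller than its excess risk. Hence $G_v$ has
probability at most $\delta$ under this instance. Applying Lemma~\ref{lem:noise} for
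each value of the seed, we find that under the original instance
\begin{equation}\label{eq:Gv}
\Prob[G_v]\le p^{-m}\delta .
\end{equation}

Now draw $v$ from Lemma~\ref{lem:slab}, and fix a pair $(y,\text{seed})$ with $U<T$.
The event in~\eqref{eq:slab} is invariant under $v\mapsto-v$. On this event, the
parallelogram law shows that $\|\fhat-\fstar\mp v\|_n^2\ge\|v\|_n^2\ge T$ for at least
one choice of sign. The fixed pair therefore lies in $G_v$ with probability at
least $\frac145^{-m}$ over $v$. Averaging~\eqref{eq:Gv} over $v$ and using Fubini's
theorem gives $\frac145^{-m}\,\Prob[U<T]\le p^{-m}\delta$, as claimed. \qed

\subsection{Auxiliary lemmas for Theorem~\ref{thm:lower}}\label{sec:aux1}

\subsubsection{Proof of Lemma~\ref{lem:hide}}

We allow the $j$th call to minimize any differentiable convex loss $\ell_j$ over
$\C$. If its answer is $g_j$, let $\nu_j$ be $-\nabla\ell_j(g_j)$ scaled to unit norm, or
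zero if the gradient vanishes. For $\ell_j(f)=\|u_j-f\|_2^2$ this agrees with our
earlier definition. By convexity, $g_j$ minimizes $\ell_j$ over a convex set
containing it if and only if
\begin{equation}\label{eq:kkt}
\ip{\nu_j}{f-g_j}\le0
\end{equation}
for all $f$ in that set.

If $\nu_j\ne0$, the choice $f=\fstar+R\nu_j\in\C$ gives $\ip{\nu_j}{\fstar-g_j}\le-R$.
Since $|\ip{\nu_j}{v}|\le R$, inequality~\eqref{eq:kkt} holds at $f=\fstar\pm v$, and hence
on all of $\C_v$. This is trivially true if $\nu_j=0$ as well. Thus $g_j$ is a
minimizer over $\C_v$. For least squares it is the only one. For a general loss,
we let the box for $\C_v$ break ties by returning the answer of the box for $\C$
whenever that answer is a minimizer. By induction on $j$, the two runs
coincide. \qed

\subsubsection{Proof of Lemma~\ref{lem:slab}}

Suppose first that $\alpha^2\le R^2/(2\log(4q))$. Let $v=\alpha\,\eps_S$ with
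$S=\{1,\dots,m\}$. Hoeffding's inequality gives
$\Prob[|\ip{\nu_j}{v}|>R]\le2e^{-R^2/(2\alpha^2)}\le1/(2q)$, and a union bound proves the
claim.

Otherwise, condition~\eqref{eq:alpha} gives
\begin{equation}\label{eq:logcond}
\log\Big(1+\frac{2\alpha^2m}{nR^2}\Big)\le\frac{2m}{q}.
\end{equation}
Let $v=\alpha Z_S$, where $Z$ is standard Gaussian and $S$ is an independent uniform
subset of size $m$. We use two facts. First, \v{S}id\'ak's inequality~\cite{Sid67}
states that $\Prob[\,|V_j|\le t_j\text{ for all }j\,]\ge\prod_j\Prob[|V_j|\le t_j]$ for any
centered Gaussian vector $V$. Second, for $V\sim N(0,\sigma^2)$, comparing a square
with its inscribed disc gives
\[
\Prob[|V|\le t]^2\ge1-e^{-t^2/(2\sigma^2)}\ge\big(1+2\sigma^2/t^2\big)^{-1}.
\]

Let $F$ be the event that the first two conditions in~\eqref{eq:slab} hold. Given
$S$, we apply these facts to the $q$ variables $\ip{\nu_j}{v}$ and the $m$ variables
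$v_i$ with $i\in S$, and obtain
\[
\Prob[F\mid S]\ge3^{-m/2}\exp\Big\{-\frac12\sum_{j=1}^q
\log\Big(1+\frac{2\alpha^2\|(\nu_j)_S\|_2^2}{R^2}\Big)\Big\}.
\]
We have $\Exs\|(\nu_j)_S\|_2^2\le m/n$. Jensen's inequality, applied to the exponential
and then to the logarithm, combines with~\eqref{eq:logcond} to give
$\Prob[F]\ge(\sqrt3\,e)^{-m}$.

Finally, the Chernoff bound $\Prob[\chi_m^2\le\eta m]\le(e\eta)^{m/2}$ and the inequality
$12e^3<250$ show that the third condition fails with probability at most
$(12e^2)^{-m/2}\le\frac12(\sqrt3\,e)^{-m}$. Since $\sqrt3\,e<5$, the claim follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

Let $S$ be the support of $v$, and let $m':=|S|\le m$.

In case (a), take $w'=w+\eps\odot v$ with fresh signs. Its entries are independent and
symmetric, and $\|w'\|_\infty\le\|w\|_\infty+\alpha$. The event $\eps\odot v=-v$ is
independent of $w$ and has probability $2^{-m'}$. On this event
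$\fstar+v+w'=\fstar+w$.

In case (b), take $w'=w+z$, where the $z_i$ are i.i.d.\ and independent of $w$. Each
$z_i$ is a uniformly chosen entry of $v$ multiplied by a uniform sign. Then
\[
\Prob[z=-v]\ge(2n)^{-m'}(1-m'/n)^{n-m'}\ge(2en)^{-m'},
\]
and we conclude as before.

In case (c), take independent $w_i'\sim N(0,1+v_i^2)$. For $i\in S$, the density of
$v_i+w_i'$ at $x$, divided by the standard Gaussian density, equals
\[
(1+v_i^2)^{-1/2}\exp\Big\{\frac{x^2}{2}-\frac{(x-v_i)^2}{2(1+v_i^2)}\Big\}.
\]
This is at least $p$, because $(x-v_i)^2\le(1+x^2)(1+v_i^2)$. For $i\notin S$ the ratio
equals one. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

Throughout, we write $d:=\fstar-\fhat$, so that $\what=w+d$ and
$n\Ex(\fhat)=\|d\|_2^2$.

\subsubsection{Proof of part (a)}

We need one lemma for each of the first two steps of the procedure.

\begin{lemma}\label{lem:holdout}
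For any measurable map $\Meth$ and any independent symmetric noise,
\[
\|w\|_2^2\le\|\wtil\|_2^2+2s\|\wtil\|_\infty^2+\|w\|_{(s)}^2
\qquad\text{with probability at least }1-\delta/2 .
\]
\end{lemma}

\begin{lemma}\label{lem:hash}
For any fixed $d\in\real^n$, the probes satisfy
$\max_\xi\ip{\xi}{d}\ge\gamma\|d\|_{(s)}$ with probability at least $1-\delta/8$.
\end{lemma}

The probes are independent of $d$, so both conclusions hold with probability at
least $1-\delta$. We work on this event. Condition~\eqref{eq:firm} at $u=y$ reads
$\ip{\what}{d}\le0$, and hence $\|w\|_2^2=\|\what-d\|_2^2\ge\|\what\|_2^2+\|d\|_2^2$. Setting
$M:=\|d\|_{(s)}$, Lemma~\ref{lem:holdout} and the triangle inequality give
\begin{equation}\label{eq:key}
\|d\|_2^2\le\Gamma+\|w\|_{(s)}^2\le\Gamma+(a+M)^2 .
\end{equation}
It remains to show that $M\le\widehat M$. Choose $S$ with $|S|\le s$ and
$\|d_S\|_2=M$. Subtracting $M^2$ from~\eqref{eq:key} yields
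\[
\|d_{S^c}\|_2^2\le\Gamma+a^2+2aM .
\]
For each probe, condition~\eqref{eq:firm} at $u=\fhat+\xi$ reads
$\ip{\xi-\Delta_\xi}{d-\Delta_\xi}\le0$. Therefore
\[
\ip{\xi}{d}\le\ip{\xi}{\Delta_\xi}+\ip{\Delta_\xi}{d_S}+\ip{\Delta_\xi}{d_{S^c}}
\le O+D_sM+D\sqrt{\Gamma+a^2+2aM}.
\]
By Lemma~\ref{lem:hash}, the left-hand side is at least $\gamma M$ for some probe. Thus
$M$ satisfies inequality~\eqref{eq:M}, so $M\le\widehat M$. \qed

\subsubsection{Proof of part (b)}

Here we need to control all the probes at once.

\begin{lemma}\label{lem:probe}
If $\C$ has effective dimension at most $k$, with $k\ge\log n$ and $q\le n/\log^2n$,
then $\max_\xi N(\xi)\le13k$ with probability at least $1-n^{-2}$.
\end{lemma}

Since $w$ has the same law as $\eps\odot w$, condition~\eqref{eq:dim} gives
$\Exs N(w)\le k\,\Exs\|w\|_n\le k$. It also gives $\Exs N(\eps\odot y)\le k\,\Exs\|y\|_n\le2k$.
Write $\zeta:=\ftil-\fstar$, and let $A$ be either of the halves $\{i:\eps_i=+1\}$ and
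$\{i:\eps_i=-1\}$. Given $\eps$ and $w_{A^c}$, the vector $\zeta_A$ is fixed, and
$\ip{w}{\zeta_A}$ has mean zero and variance at most $\|\zeta_A\|_2^2$. By the Markov and
Chebyshev inequalities, each of the six bounds
\[
N(w)\le100k,\qquad N(w\pm\eps\odot y)\le300k,\qquad\|w\|_\infty\le10B,\qquad
|\ip{w}{\zeta_A}|\le10\|\zeta_A\|_2
\]
fails with probability at most $0.01$. Condition~\eqref{eq:range} forces $n\ge10$. So
these bounds and the conclusion of Lemma~\ref{lem:probe} hold together with
probability at least $0.9$, and we work on this event.

Set $\tau^2:=s(B^2+k^2/n)$. Condition~\eqref{eq:range} implies $s^2k^2/n\le n$, that is,
$sk\le n$. Together with $\kappa\ge q/(20s)$, this gives
\begin{equation}\label{eq:tau}
\tau^2\le2k\qquad\text{and}\qquad\gamma^2\ge\frac{q}{160s}\ge\frac{c_1\tau^2}{160}.
\end{equation}

We first bound the quantities from step (i). Applying Lemma~\ref{lem:local} at
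$f=\fstar$, with $u=w$ and with $u=w\pm\eps\odot y$, we obtain
\[
\|\zeta\|_2\lesssim\sqrt k,\qquad-\ip{w}{d}\lesssim k,\qquad
\|d\|_\infty+\|\zeta\|_\infty\lesssim k/\sqrt n .
\]
Since $\wtil=w-\zeta$ and $\what=w+d$, it follows that
\[
\|\wtil\|_2^2-\|\what\|_2^2=\|\zeta\|_2^2-2\ip{w}{\zeta}-2\ip{w}{d}-\|d\|_2^2\lesssim k,
\]
and that $s\|\wtil\|_\infty^2+s\|\what\|_\infty^2\lesssim\tau^2$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\lesssim k\qquad\text{and}\qquad a\lesssim\tau\lesssim\sqrt k .
\end{equation}

For step (ii), Lemma~\ref{lem:local} at $f=\fhat$ with $u=\xi$ gives $O\le169k$,
$D\le13\sqrt k$ and $D_s\le13k\sqrt{s/n}\le13\tau$. By~\eqref{eq:tau}, we can choose the
universal constant $c_1$ so large that $D_s\le\gamma/2$ and $a\le\gamma$. Every solution
$M$ of inequality~\eqref{eq:M} then satisfies
\[
\tfrac12\gamma M\le169k+13\sqrt k\,\big(\sqrt{\Gamma+a^2}+\sqrt{2\gamma M}\big)
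\lesssim k+\sqrt{k\,\gamma M},
\]
which implies $\gamma M\lesssim k$. We conclude that
$nU\lesssim k+k^2/\gamma^2\lesssim k+k^2s/q$. \qed

\subsection{Auxiliary lemmas for Theorem~\ref{thm:upper}}\label{sec:aux2}

\subsubsection{Proof of Lemma~\ref{lem:local}}

The set $\C-\C$ is convex and symmetric. By rescaling, each of its elements $g$
satisfies
\begin{equation}\label{eq:scale}
|\ip{u}{g}|\le N(u)\max\{1,\|g\|_2/\sqrt k\}.
\end{equation}
For a standard basis vector $e_i$, condition~\eqref{eq:dim} gives $N(e_i)\le k/\sqrt n$.
This proves the bound~\eqref{eq:sup}. Next, the optimality condition for the
projection gives $\|\Delta\|_2^2\le\ip{u}{\Delta}$. By~\eqref{eq:scale}, the right-hand side
is at most $L\max\{k,\sqrt k\|\Delta\|_2\}$, and so $\|\Delta\|_2\le L\sqrt k$. Substituting
this into~\eqref{eq:scale} and~\eqref{eq:sup} yields the other two claims. \qed

\subsubsection{Proof of Lemma~\ref{lem:holdout}}

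Condition on $\eps$ and on the magnitudes $|w_i|$. Let $A$ be one of the two halves
defined by $\eps$. Let $S_A$ consist of the $s/2$ indices in $A$ with the largest
$|w_i|$, with ties broken by index, or let $S_A=A$ if $|A|\le s/2$. We claim that
\begin{equation}\label{eq:half}
\sum_{i\in A\setminus S_A}\big(w_i^2-\wtil_i^2\big)\le s\|\wtil\|_\infty^2
\qquad\text{with probability at least }1-2\cdot2^{-s/2}.
\end{equation}
The lemma follows by adding this bound over the two halves, because the two sets
$S_A$ contain at most $s$ indices in total, and $4\cdot2^{-s/2}\le\delta/2$.

Let $\theta:=\max_{i\in A\setminus S_A}|w_i|$. The claim is trivial if $A\setminus S_A$ is empty or
$\theta=0$. Otherwise, condition also on $w_{A^c}$. For $i\in A$, the numbers
$\zeta_i=\ftil_i-\fstar_i$ are now fixed, the signs of the $w_i$ are independent and
uniform, and $\wtil_i=w_i-\zeta_i$.

For each $i\in S_A$, independently, we have $w_i\zeta_i\le0$ with probability at least
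$1/2$, and in that case $|\wtil_i|\ge|w_i|\ge\theta$. Hence $\|\wtil\|_\infty\ge\theta$ except
with probability $2^{-s/2}$. Next, the sum in~\eqref{eq:half} equals
$V:=\sum_{i\in A\setminus S_A}(2w_i\zeta_i-\zeta_i^2)$. With $\lambda:=1/(2\theta^2)$, the inequality
$\cosh x\le e^{x^2/2}$ gives
\[
\Exs e^{\lambda V}\le\prod_{i\in A\setminus S_A}\exp\big\{(2\lambda^2\theta^2-\lambda)\zeta_i^2\big\}=1 .
\]
Hence $V\le s\theta^2$ except with probability $e^{-s/2}$. These two bounds
prove~\eqref{eq:half}. \qed

\subsubsection{Proof of Lemma~\ref{lem:hash}}

\paragraph{A single hash:} Consider a hash with $Q$ buckets, and call
$\sum_{i\in I}\eps_id_i$ the sum of the bucket $I$. Let $H$ be a fixed set of $J$ indices
with $|d_i|\ge\lambda$, where $1\le J\le Q/8$. We claim that
\begin{equation}\label{eq:onehash}
\Prob\big[\text{every bucket sum has absolute value less than }\lambda/2\big]
\le(8J/Q)^{J/2}.
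\end{equation}
Condition on all the signs and on the buckets of the indices outside $H$. Call a
bucket \emph{loaded} if these indices contribute at least $\lambda/2$, in absolute
value, to its sum. If more than $J$ buckets are loaded, then one of them receives
no index of $H$, and the event in~\eqref{eq:onehash} does not occur.

Otherwise, insert the indices of $H$ one at a time. Call an insertion a
\emph{collision} if its bucket is loaded or already contains an index of $H$. Given
the past, a collision has probability at most $2J/Q$. Suppose that there are fewer
than $J/2$ collisions. The other insertions occupy more than $J/2$ distinct
unloaded buckets, and each later arrival in one of these is a collision. So some
unloaded bucket contains exactly one index of $H$, and its sum exceeds $\lambda/2$ in
absolute value. The event in~\eqref{eq:onehash} therefore requires at least $J/2$
collisions. By a union bound over their positions, this has probability at most
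$2^J(2J/Q)^{J/2}$, as claimed.

\paragraph{Combining the scales:} Choose $S$ with $|S|\le s$ and
$\|d_S\|_2=M:=\|d\|_{(s)}$. The set of probes is closed under negation, so we may
assume that $M>0$. For $h\in\{1,2,4,\dots,s\}$, define
\[
\lambda_h:=M/\sqrt{2h},\qquad J_h:=\#\{i\in S:|d_i|\ge\lambda_h\}\le2h .
\]
The indices in $S$ with $|d_i|<\lambda_s$ contribute at most $M^2/2$ to $\|d_S\|_2^2$. For
any other $i\in S$, let $h(i)$ be the smallest $h$ with $|d_i|\ge\lambda_h$. Then
$d_i^2\le M^2/h(i)$; this is trivial if $h(i)=1$, and follows from minimality
otherwise. Consequently,
\[
\sum_h\frac{J_h}{h}\ge\sum_i\frac1{h(i)}\ge\frac12 .
\]
A hash at level $h$ has $Q=\kappa h$, so $8J_h/Q\le16/\kappa\le1/s$. We
apply~\eqref{eq:onehash} with $\lambda=\lambda_h$ to each hash at each level with $J_h\ge1$.
By independence, all of these hashes fail with probability at most
\[
s^{-\frac12\sum_hL_hJ_h}\le s^{-(s/\log_2s)\sum_hJ_h/h}\le2^{-s/2}\le\delta/8 .
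\]
If one of them succeeds, then one of its probes has
$\ip{\xi}{d}\ge\sqrt{\kappa h}\,\lambda_h/2=\gamma M$. \qed

\subsubsection{Proof of Lemma~\ref{lem:probe}}

We use Talagrand's inequality in the form given by Klein and
Rio~\cite[Theorem~1.1]{KR05}. Let $Z=\sup_{t}\sum_i\phi_{t,i}(X_i)$, where $t$ ranges over a
countable set and the $X_i$ are independent. Suppose that each term is centered and
bounded in absolute value by $\beta$, and that each sum has variance at most
$\sigma^2$. Then for $x>0$,
\[
\Prob[Z\ge\Exs Z+x]\le\exp\Big(-\frac{x^2}{2\sigma^2+4\beta\,\Exs Z+3\beta x}\Big).
\]

Fix a probe $\xi$ from a hash with $Q\le q$ buckets. Its entries are independent and
symmetric, with variance one and $|\xi_i|\le\sqrt Q$. Take $Z=N(\xi)$, with the supremum
restricted to a countable dense subset. Condition~\eqref{eq:dim} gives
$\Exs Z\le k\,\Exs\|\xi\|_n\le k$. Each $g$ in the supremum has $\|g\|_2^2\le k$ and,
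by~\eqref{eq:sup}, $|\xi_ig_i|\le k\sqrt{q/n}$. So we may take $\sigma^2=k$ and
$\beta=k/\log n\ge1$. With $x=12k$, the denominator is at most $42\beta k$, and hence
\[
\Prob[N(\xi)>13k]\le\exp\big(-\tfrac{144}{42}\log n\big)\le n^{-3}.
\]
A union bound over the at most $n$ probes completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}\label{sec:pfcor}

Since $\delta\le1/80$, we have $s\ge32$ and $s\asymp\log(1/\delta)$. Recall also that
condition~\eqref{eq:range} implies $s\le k\le n$.

\paragraph{Upper bound:} If $\|w\|_\infty\le b$, the first inequality in~\eqref{eq:key}
gives $\|d\|_2^2\le\Gamma+sb^2$. Thus $\min\{U,(\Gamma+sb^2)/n\}$ bounds the excess risk on
the event used in the proof of Theorem~\ref{thm:upper}(a). By
Theorem~\ref{thm:upper}(b) and the bound~\eqref{eq:Gamma}, which hold on a common
event of probability at least $0.9$, this minimum has the claimed order.

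\paragraph{Lower bound:} We use two instances, each with $\fstar=0$ and Rademacher
noise.

First let $\C$ be the ball of radius $R=k/(2\sqrt n)$ around the origin. This
instance is $(k,1)$-regular. We apply Theorem~\ref{thm:lower}(a) with
\[
m=\big\lfloor\log_{10}(1/(8\delta))\big\rfloor\in[1,s],\qquad
\alpha=\tfrac12\min\{b,\ k/\sqrt q\}.
\]
This is allowed because $\alpha^2\le nR^2/q$ and $1+\alpha\le b$. With probability at least
$1/2$ we have $U\ge m\alpha^2/(250n)$. Hence
$U^*\gtrsim\log(1/\delta)\min\{b^2,k^2/q\}/n$.

Second, fix $j:=\lfloor k/2\rfloor\ge16$ disjoint blocks, each with
$\lfloor n/j\rfloor\ge n/k$ indices. Let $\C$ consist of the vectors in $[-1,1]^n$ that
are constant on each block and vanish outside the blocks. The projection $P$ onto
their span has $P_{ii}\le k/n$, so this instance is also $(k,1)$-regular. Here
$\fhat=Pw$, and $\|Pw\|_2^2$ is a sum of $j$ independent variables with mean one and
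variance at most two. By Chebyshev's inequality, $\Ex(\fhat)\ge j/(2n)$ with
probability at least $1-8/j\ge1/2$. Honesty then gives $U\ge j/(2n)$ with
probability at least $1/2-\delta>0.1$. Hence $U^*\gtrsim k/n$. \qed

\paragraph{Properties of the certificate~\eqref{eq:known}:} Inequality~\eqref{eq:key}
uses only the event of Lemma~\ref{lem:holdout}. Suppose that on this event
$\|d\|_2^2>k$. Then the bound~\eqref{eq:sup} gives
$M^2\le(sk/n)\|d\|_2^2\le\|d\|_2^2/4$. Substituting into~\eqref{eq:key}, we find that
$\|d\|_2^2\le\Gamma+2a^2+\|d\|_2^2/2$, which proves honesty. The bound $U_0\lesssim k/n$
follows from~\eqref{eq:Gamma}. \qed

\section{Discussion}\label{sec:discuss}

We have determined how the size of a computable risk bound depends on the number
of refits, under the noise conditions for which wild refitting was designed. Three
calls certify the rate $k/n$ if the user knows either the effective dimension or a
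noise bound of order $\sqrt{k/\log(1/\delta)}$. A user who knows neither needs of the
order of $k\log(1/\delta)$ calls. These calls are needed to rule out a few very noisy
observations that the method has fitted without leaving large residuals.

Some cases remain open. Our upper bound is proved only in the
range~\eqref{eq:range}, and we do not know whether Theorem~\ref{thm:lower} is sharp
for smaller budgets or at exponentially small $\delta$. The upper bound also assumes
a well-specified model, whereas the lower bound applies a fortiori to certificates
that must allow for misspecification. Finally, the constants in hashed wild
refitting are large. The procedure establishes the optimal rate, and a practical
version would need a finer analysis.

\end{document}
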